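\documentclass[sigconf,nonacm]{acmart}

\newcommand{\xhdr}[1]{\vspace{1.0mm}\noindent{{\bf #1.}}\hspace{0.5mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{C}_{\mathcal D}}
\newcommand{\Prob}[1]{\mathrm{Pr}_{#1}}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Proving Identifiability of the Linear Context Logit with Centered Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much a shopper cares about price or quality can depend on what else is on
offer. The linear context logit of Tomlinson and Benson encodes such effects in
its parameters, which can be interpreted only if choice probabilities determine
them. Tomlinson and Benson showed that this happens exactly when certain
Kronecker products span the parameter space. Their proof uses three lemmas to
transform the probabilities into a linear system. We prove the full theorem in a
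few lines, with no transformation and no auxiliary results: the Kronecker
products serve as ordinary logit features, and they sum to zero over each choice
set. The same argument describes all parameters that the data cannot distinguish
and shortens the proofs of the two companion conditions for identifiability.
\end{abstract}

\maketitle

\section{Introduction}

Models of discrete choice are used both to predict what people will select and
to explain why. The standard one is the multinomial logit
(MNL)~\cite{mcfadden}, which gives each item feature a fixed weight. However,
relative preferences can shift with the available alternatives~\cite{huber}, and
fixed weights cannot express these \emph{context effects}.

Tomlinson and Benson~\cite{tb} addressed this with the \emph{linear context
logit} (LCL), in which the weights are an affine function of the average
features on offer. Each slope has a direct reading, such as the influence of
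average hotel rating on sensitivity to price. That reading requires
\emph{identifiability}: different parameters must predict different behavior on
some observed choice set. The main theorem of~\cite{tb} characterizes
identifiability by a span condition. Its proof divides each choice probability
by a geometric mean and takes logarithms, shows that this transformation is
invertible, evaluates it under the LCL, and assembles the results into a linear
system.

\xhdr{The present work: comparing parameters directly}
We prove the same theorem without recovering anything from the probabilities.
Two logits agree on a choice set exactly when their utilities differ by a
constant. The vectors in the span condition give utilities that are
\emph{centered}, meaning that they sum to zero over the set, so the constant must
be zero. This settles necessity and sufficiency together.

\xhdr{Additional related work}
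The theorem and both propositions below are due to Tomlinson and
Benson~\cite[Section~4]{tb}, whose proof is the only one we know for the LCL. We
keep one step of it, identity~\eqref{eq:centered}, an instance of the vec
trick~\cite{roth}. Their log probability ratios come from Seshadri et
al.~\cite{seshadri}, who gave a rank test for a model of item-level context
effects and who also normalize utilities to sum to zero.

The principles we use are classical. The invariance of logit probabilities under
a common shift in utility is textbook material~\cite{train}, and our first
equivalence in~\eqref{eq:chain} is the finite case of the description of
\emph{directions of constancy} in exponential families (see
Geyer~\cite[Theorem~1]{geyer}). For the MNL, McFadden~\cite{mcfadden} used a rank
condition on features centered at their probability-weighted means to make the
log-likelihood strictly concave; Sablica et al.~\cite{sablica} study uniqueness
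through concavity in a much wider class of models. Closest in style is the proof
by Bower and Balzano~\cite[Proposition~1]{bower} of a span criterion for their
pairwise comparison model, which also compares two parameter vectors and uses an
orthogonal complement. Our contribution is a simpler proof for the LCL built
from these ideas. It invokes none of the cited results.

\section{Discrete Choice Background}

We adopt the setting of~\cite{tb}. Every item $i$ has a feature vector
$x_i\in\R^d$, where $d\ge1$. A \emph{choice set} $C$ is a finite nonempty set of
items, with mean feature vector $x_C=\frac{1}{|C|}\sum_{i\in C}x_i$. A dataset
$\mathcal D$ records selections from choice sets, and $\CD$ is the collection of
sets that occur in it.

The parameters of the LCL are an arbitrary vector $\theta\in\R^d$ and an
arbitrary matrix $A\in\R^{d\times d}$. We identify the pair $(\theta,A)$ with
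the vector $w\in\R^{d^2+d}$ that lists the columns $A_1,\dots,A_d$ of $A$ and
then $\theta$. Item $i\in C$ has \emph{utility} $(\theta+Ax_C)^Tx_i$ and is
chosen with probability
\begin{equation}\label{eq:lcl}
  \Prob{w}(i,C)=
  \frac{\exp\big((\theta+Ax_C)^Tx_i\big)}
       {\sum_{j\in C}\exp\big((\theta+Ax_C)^Tx_j\big)}.
\end{equation}
Say that $w$ and $w'$ \emph{agree on $C$} if $\Prob{w}(i,C)=\Prob{w'}(i,C)$ for
all $i\in C$. The LCL is \emph{identifiable} from $\mathcal D$ if agreement on
every $C\in\CD$ forces $w=w'$.

\section{Identifiability of the LCL}

We prove the exact characterization first and then derive the two companion
conditions. Recall that the Kronecker product $z\otimes y$ of two vectors lists
the blocks $z_1y,z_2y,\dots$ in order.

\begin{theorem}[Tomlinson and Benson~\cite{tb}]\label{thm:main}
The $d$-feature LCL is identifiable from $\mathcal D$ if and only if the vectors
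\[
  v_{i,C}=\begin{bmatrix}x_C\\1\end{bmatrix}\otimes(x_i-x_C),
  \qquad C\in\CD,\ i\in C,
\]
span $\R^{d^2+d}$.
\end{theorem}

\begin{proof}
Multiplying block by block and using $\sum_k (x_C)_kA_k=Ax_C$,
\begin{equation}\label{eq:centered}
  w^Tv_{i,C}=(\theta+Ax_C)^T(x_i-x_C).
\end{equation}
This is the utility of $i$ minus a term common to all items of $C$, so
$\Prob{w}(i,C)$ is proportional to $\exp(w^Tv_{i,C})$ as $i$ ranges over $C$.
Two lists of positive weights give the same distribution exactly when their
ratio is constant. Hence
\begin{equation}\label{eq:chain}
\begin{aligned}
  &w\text{ and }w'\text{ agree on }C\\
  &\quad\iff (w-w')^Tv_{i,C}\text{ is the same for all }i\in C\\
  &\quad\iff (w-w')^Tv_{i,C}=0\text{ for all }i\in C,
\end{aligned}
\end{equation}
where the last step holds because the $x_i-x_C$, and therefore the $v_{i,C}$,
sum to zero over $C$. So the LCL is identifiable exactly when no nonzero vector
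is orthogonal to every $v_{i,C}$, that is, when the $v_{i,C}$ span $\R^{d^2+d}$.
\end{proof}

The proof also tells us what is lost when the condition fails. If $V$ is the
span of the $v_{i,C}$, then by~\eqref{eq:chain} the parameters that agree with
$w$ on all of $\CD$ are precisely those in $w+V^\perp$.

\begin{example}
Let price be the only feature, and suppose we observe two menus, with prices
$\{2,4\}$ and $\{1,5\}$. Both have mean $3$, so $V$ is the line through
$[3,1]^T$. Adding $1$ to $A$ and subtracting $3$ from $\theta$ therefore changes
no probability on these menus. A third menu with prices $\{1,3\}$ contributes
$\pm[2,1]^T$ and makes the model identifiable.
\end{example}

For the companion conditions, call $(\theta,A)$ \emph{null} if the right side
of~\eqref{eq:centered} vanishes for all $C\in\CD$ and $i\in C$. The null pairs
make up $V^\perp$, so the LCL is identifiable exactly when $(0,0)$ is the only
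one. We begin with the necessary condition.

\begin{proposition}[\cite{tb}]
If the LCL is identifiable from $\mathcal D$, then some $d+1$ sets in $\CD$ have
affinely independent means.
\end{proposition}

\begin{proof}
Otherwise, all the means lie on a hyperplane $a^Tx+b=0$ with $a\ne0$. Take
$\theta=ba$ and $A=aa^T\neq0$. Then $\theta+Ax_C=0$ for every $C\in\CD$, so this
nonzero pair is null.
\end{proof}

The condition becomes sufficient when those $d+1$ sets each offer enough
variety.

\begin{proposition}[\cite{tb}]
Suppose that $C_0,\dots,C_d\in\CD$ have affinely independent means and that each
contains $d+1$ items with affinely independent feature vectors. Then the LCL is
identifiable from $\mathcal D$.
\end{proposition}

\begin{proof}
Let $(\theta,A)$ be null. For each $k$, the vectors $x_i-x_{C_k}$ with
$i\in C_k$ span $\R^d$, since their differences do. Thus $\theta+Ax_{C_k}=0$.
Subtracting the equation for $k=0$ shows that $A$ vanishes on the basis
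$x_{C_1}-x_{C_0},\dots,x_{C_d}-x_{C_0}$. Hence $A=0$, and then $\theta=0$.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} is short because identifiability asks only
whether the map from parameters to probabilities is injective. The original
argument does more: it sets up equations from which the parameters can be
computed. For this it needs the log probability ratios, a lemma inverting them,
a lemma evaluating them, and a consistent linear system. The relation
$\sum_{i\in C}v_{i,C}=0$ lets us omit all four. What remains of the third lemma
is the block multiplication in~\eqref{eq:centered}, which unpacks the Kronecker
product in the statement.

One could also reach the theorem through general logit theory, by treating the
LCL as an MNL with $d^2+d$ features. The route through concavity requires
computing a Hessian, passing from probability-weighted means to ordinary means,
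and relating strict concavity to identifiability. The route through pairwise
odds yields the span of the differences $v_{i,C}-v_{j,C}$, which must then be
matched with $V$. Using the $v_{i,C}$ as features from the start avoids these
steps.

Finally, the proof uses nothing about the first Kronecker factor except that it
is shared by all items in a choice instance. The same criterion therefore holds
for utilities $(Wz)^Tx_i$, where $W$ is an unconstrained parameter matrix and $z$
is any observed vector describing the instance, with $z\otimes(x_i-x_C)$ in
place of $v_{i,C}$. This covers fixed nonlinear summaries of the choice set, as
well as the LCL with chooser covariates~\cite{confounding}. The argument does
not extend to the decomposed LCL of~\cite{tb}, since two mixtures of logits can
agree on a choice set without their components agreeing.

\end{document}
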